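# Sparse Principal Logistic Regression with Heavy-Tailed Predictors: The Sharp Sparsity Exponent for the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal logistic regression (PLR) estimates the central subspace by classifying dichotomized responses. Shin and Artemiou established an oracle property for its penalized version, assuming finite fourth moments and a fixed number $p$ of predictors. We let $p$ grow exponentially, let the number $q$ of relevant predictors diverge, and assume only $\kappa>2$ moments. For $\kappa<4$, an explicit estimator has the oracle property when $q$ is below $n^{(\kappa-2)/(\kappa-1)}$ and the signals are above $\sqrt{\ln p/n}$, both up to powers of $\ln n$. This exponent is sharp: beyond it, no procedure is uniformly $\sqrt n$-consistent, even if it knows the relevant predictors and the link function. At $\kappa=4$ the critical exponent jumps from $2/3$ to $1$.

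*Keywords:* heavy tails, minimax lower bound, oracle property, principal logistic regression, sparse sufficient dimension reduction

## 1. Introduction

A response $Y$ may depend on a predictor $\mathbf X\in\mathbb R^p$ through only a few linear combinations. Sufficient dimension reduction (SDR) expresses this as

$$Y\perp \mathbf X\mid \mathbf B^\top\mathbf X,\qquad \mathbf B\in\mathbb R^{p\times d}. \tag{1}$$

Its target is the central subspace $\mathcal S_{Y|\mathbf X}$, the smallest column space for which (1) holds. In sparse SDR only $q$ rows of $\mathbf B$ are nonzero, and the corresponding predictors are called relevant.

Estimators of $\mathcal S_{Y|\mathbf X}$ include sliced inverse regression [1], the principal support vector machine [2], and the principal logistic regression (PLR) of Shin and Artemiou [3]. Theorem 4 of [3] gives max-SCAD penalized PLR the oracle property of [4]: irrelevant predictors are removed, and the other coefficients are asymptotically normal as if the relevant set were known. That theorem needs fixed $p$ and fourth moments. Its authors left diverging $p$ open, anticipating that the covariance matrix in their criterion might call for stronger assumptions.

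Other oracle results in SDR cover fixed $p$ [5] and $p=o(n^{1/3})$ [6], and [7] proves selection consistency for slowly diverging $p$. For $p\gg n$, estimation rates and support recovery are available under light tails [8, 9, 10], and estimation rates under heavy-tailed elliptical laws [11]. The high-dimensional oracle theory of [12] assumes a correct generalized linear model.

The closest results on normality concern problems without selection. In dimension $q$, Lin et al. [13] show that jackknifed Z-estimators are asymptotically normal up to about $q=n^{2/3}$ under sub-exponential tails. For least squares coefficients, Chang and Kuchibhotla [14] reach $q\ln^2n=o(n)$ under four moments, and [15] reaches nearly linear dimension by stochastic gradient descent.

This article determines how large $q$ can be when the linear forms of $\mathbf X$ have $\kappa$ bounded moments. The critical size is $n^{\gamma_*(\kappa)}$, where

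$$\gamma_*(\kappa)=\frac{\kappa-2}{\kappa-1}\quad(2<\kappa<4),\qquad \gamma_*(\kappa)=1\quad(\kappa\ge4). \tag{2}$$

Below this size we prove the oracle property for exponentially large $p$, without ellipticity, an irrepresentable condition, or smoothness of the link. Above it we prove a lower bound for all procedures. To our knowledge, the lower bound and the high-dimensional oracle property under these moment conditions are both new.

Section 2 introduces the criteria and an estimator for a given set of predictors. Section 3 adds selection and states the oracle property. Section 4 shows optimality, and Section 5 discusses limitations. Regularity conditions and proofs are in the Appendix.

## 2. Principal Logistic Regression for Heavy-Tailed Predictors

### 2.1. Objective Functions

Fix $C>0$ and a number $h$ of nonrandom cutoffs $r_1,\dots,r_h$. Let $\tilde Y_k=1$ if $Y>r_k$ and $\tilde Y_k=-1$ otherwise. We drop $k$ when discussing one cutoff. For $\boldsymbol\theta=(\alpha_1,\alpha_2,\boldsymbol\beta^\top)^\top$ and $\mathbf Z=(Y,\mathbf X)$, put

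$$m_{\boldsymbol\theta}(\mathbf Z)=\phi(\alpha_1+\boldsymbol\beta^\top\mathbf X)+C\,\ell\{\tilde Y(\alpha_2+\boldsymbol\beta^\top\mathbf X)\},\qquad \Lambda(\boldsymbol\theta)=E\,m_{\boldsymbol\theta}(\mathbf Z).$$

We consider three versions, each with a moment order $\kappa$ and an exponent $\gamma$.

| Version | $\phi(u)$ | $\ell(u)$ | $\kappa$ | $\gamma$ |
|---|---|---|---|---|
| I | $u^2$ | $\ln(1+e^{-u})$ | $4$ | $2/3$ |
| II | $2\ln\cosh u$ | $\ln(1+e^{-u})$ | any value in $(2,4]$ | $(\kappa-2)/(\kappa-1)$ |
| III | $u^2$ | $\ln2-u/2+u^2/8$ | $4$ | $1$ |

Version I is the PLR of [3], since minimizing its first term over $\alpha_1$ gives $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta$ with $\boldsymbol\Sigma=\mathrm{Var}(\mathbf X)$. The intercept used there is $\alpha_2-\alpha_1$. Version II replaces the square by a function with bounded derivative, so its score has finite variance without fourth moments. Version III uses the quadratic Taylor polynomial of the logistic loss and gives the directions of the principal least squares machine [16].

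Let $\boldsymbol\theta_{0,k}$, with slope $\boldsymbol\beta_{0,k}$, minimize $\Lambda_k$. The convexity argument of [17, 2, 3] applies to every version.

**Theorem 1.** *Under conditions (A)–(C) of Appendix A.1, $\boldsymbol\theta_{0,k}$ exists, is unique, and satisfies $\boldsymbol\beta_{0,k}\in\mathcal S_{Y|\mathbf X}$.*

### 2.2. Sample Estimation

For $A\subseteq\{1,\dots,p\}$, let $\boldsymbol\theta^A$ minimize $\Lambda$ among vectors whose slopes vanish outside $A$. Let $\Pi_A$ be the projection onto such vectors of norm at most $D$. Throughout, $D$ is any fixed constant exceeding a number that depends only on $C$, $\kappa$, $h$ and the constant $K$ of Appendix A.1.

Let $n$ be the total sample size, $N=\lceil\ln^2n\rceil$ and $N_0=\lceil\ln^{3/2}n\rceil$. Given $n'\le n$ observations, form disjoint batches $I_t^{(1)},I_t^{(2)}$, $t=1,\dots,N$, of size $n_b=\lfloor n'/(2N)\rfloor$, and put $I_t^{(0)}=I_t^{(1)}\cup I_t^{(2)}$. Write $\mathbb P_I$ for the average over $I$ and $m'_{\boldsymbol\theta}$ for the gradient in $\boldsymbol\theta$. Run three recursions,

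$$\boldsymbol\theta^{(l)}_1=\mathbf 0,\qquad \boldsymbol\theta^{(l)}_{t+1}=\Pi_A\Big(\boldsymbol\theta^{(l)}_t-D^{-1}\mathbb P_{I_t^{(l)}}m'_{\boldsymbol\theta_t^{(l)}}\Big),\qquad l=0,1,2. \tag{3}$$

For a map $F$, define

$$\mathcal JF=\frac1{N-N_0}\sum_{t=N_0+1}^{N}\Big\{2F(\boldsymbol\theta_t^{(0)})-\tfrac12F(\boldsymbol\theta_t^{(1)})-\tfrac12F(\boldsymbol\theta_t^{(2)})\Big\}. \tag{4}$$

The estimator $\hat{\boldsymbol\theta}^A$ is (4) with $F$ the identity. It combines iterate averaging [18] with the half-sample jackknife [19]. A related extrapolation of gradient iterates appears in [20].

### 2.3. Large Sample Properties

Put $g=\nabla\Lambda$ and $\Phi(\boldsymbol\theta)=\boldsymbol\theta-g(\boldsymbol\theta)$. The vector $\Phi(\boldsymbol\theta^A)$ contains the coefficients inside $A$ and the negative scores outside $A$. Let $\mathbf H_A$ be the block of $\nabla^2\Lambda(\boldsymbol\theta^A)$ indexed by the intercepts and $A$. Its inverse is padded with zeros when necessary.

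**Theorem 2.** *Assume (A) and (B). Let $A=A_n$ be nonrandom, $|A|=O(n^\gamma/\ln^9n)$ and $n/n'=O(\ln^2n)$. If $F$ is the identity or $\Phi$, then for every nonrandom sequence of unit vectors $\mathbf v$,*

$$\mathbf v^\top\{\mathcal JF-F(\boldsymbol\theta^A)\}=-\frac1{n'}\sum_{i=1}^{n'}\mathbf v^\top F'(\boldsymbol\theta^A)\mathbf H_A^{-1}m'_{\boldsymbol\theta^A}(\mathbf Z_i)+o_p(n'^{-1/2}).$$

*Moreover, $\|\hat{\boldsymbol\theta}^A-\boldsymbol\theta^A\|=O_p\{\sqrt{(|A|+2)/n'}\}$.*

With $\kappa$ moments, $g$ has smoothness of order $\kappa-1$. The bias left by (4) is then about $(|A|/n)^{(\kappa-1)/2}$, which equals $n^{-1/2}$ at $|A|=n^{(\kappa-2)/(\kappa-1)}$. The same balance governs worst-case smooth functionals in normal models [21]. In version III, $g$ is affine and this bias is absent.

## 3. Sparse PLR in High Dimensions

### 3.1. Oracle Property

Let $\mathbf B_0=(\boldsymbol\beta_{0,1},\dots,\boldsymbol\beta_{0,h})$, let $S$ index its nonzero rows, and put

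$$q=|S|\ge1,\qquad \beta_{\min}=\min_{j\in S}\max_{k\le h}|(\mathbf B_0)_{jk}|.$$

By Theorem 1, $S$ contains only relevant predictors. It contains all of them under the usual coverage condition $\mathrm{span}(\mathbf B_0)=\mathcal S_{Y|\mathbf X}$.

Section 3.2 constructs a set $\hat S$ from a sparsity bound $s$ and a threshold $\lambda$. The final estimator is $\hat{\boldsymbol\theta}_k=\hat{\boldsymbol\theta}_k^{\hat S}$, computed from all $n$ observations. Its slopes form the $p\times h$ matrix $\hat{\mathbf B}$.

**Theorem 3.** *(Oracle property) Take any of the three versions, and assume (A)–(C). Suppose that*

$$q\le s\le \frac{n^{\gamma}}{\ln^{10}n},\qquad \lambda\le\frac{\beta_{\min}}2,\qquad \frac{n\lambda^2}{\ln n\,\ln(pn)}\to\infty. \tag{5}$$

*(a) $P(\hat S=S)\to1$.*

*(b) Let $\boldsymbol\psi_k(\mathbf Z)=-\mathbf H_{k,S}^{-1}m'_{k,\boldsymbol\theta_{0,k}}(\mathbf Z)$. For every $k$ and every nonrandom sequence of unit vectors $\mathbf v$,*

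$$\sqrt n\,\mathbf v^\top(\hat{\boldsymbol\theta}_k-\boldsymbol\theta_{0,k})=\frac1{\sqrt n}\sum_{i=1}^n\mathbf v^\top\boldsymbol\psi_k(\mathbf Z_i)+o_p(1).$$

*If (D) also holds and $\sigma_n^2=\mathrm{Var}(\mathbf v^\top\boldsymbol\psi_k)$ is bounded away from zero, the left side divided by $\sigma_n$ converges in distribution to $N(0,1)$.*

*(c) Suppose the $d$th singular value of $\mathbf B_0$ is bounded away from zero. Let $\mathbf P$ project onto $\mathcal S_{Y|\mathbf X}$ and $\hat{\mathbf P}$ onto the $d$ leading eigenvectors of $\hat{\mathbf B}\hat{\mathbf B}^\top$. Then $\|\hat{\mathbf P}-\mathbf P\|_F=O_p(\sqrt{q/n})$. For nonrandom unit vectors $\mathbf u\perp\mathcal S_{Y|\mathbf X}$ and $\mathbf v\in\mathcal S_{Y|\mathbf X}$,*

$$\mathbf u^\top\hat{\mathbf P}\mathbf v=\mathbf u^\top(\hat{\mathbf B}-\mathbf B_0)\mathbf B_0^{+}\mathbf v+o_p(n^{-1/2}),$$

*where $\mathbf B_0^+$ is the Moore–Penrose inverse.*

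One may take the largest $s$ allowed by (5), so $q$ need not be known.

For a fixed distribution, the assumptions of [3] imply ours, and version I yields both conclusions of their Theorem 4, with one correction. Their sandwich matrix is computed from a loss containing the population $\boldsymbol\Sigma$, and so omits the sampling variation of its estimate. Their sample criterion is the empirical mean of our $m_{\boldsymbol\theta}$ minimized over $\alpha_1$. Hence $\boldsymbol\psi_k$ is the influence function of their oracle fit.

Version I retains this influence function for exponentially large $p$ and $q$ up to about $n^{2/3}$. Version II weakens the moment condition even when $p$ is fixed. For version III, normality on a known set of predictors is already available from [14], and the contribution is the selection step.

### 3.2. Computation

The algorithm is a forward selection method in the manner of [22]. It uses medians of means [23] on fresh data, as in robust gradient methods [24].

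Let $R=\lceil D\ln n\rceil$, $J=\lceil8\ln n\rceil$ and $L=\lceil8\ln(pn)\rceil$. Split the data into $R+1$ equal portions. Divide one half of each portion into $J$ equal groups and the other half into $L$ equal blocks, discarding remainders. Start from $A=\emptyset$ and use a new portion in each round.

1. For each cutoff and group, run (3) on that group. For each block $I$, evaluate (4) with $F(\boldsymbol\theta)=\boldsymbol\theta-\mathbb P_Im'_{\boldsymbol\theta}$.
2. Take coordinatewise medians, first over blocks and then over groups. Call the result for predictor $j$ and cutoff $k$ $\hat\Phi_{jk}$.
3. In rounds $1,\dots,R$, add to $A$ the $s$ indices $j\notin A$ with the largest $\max_k|\hat\Phi_{jk}|$, or all remaining indices if there are fewer.
4. In round $R+1$, return $\hat S=\{j\in A:\sum_k|\hat\Phi_{jk}|>\lambda\}$.

Step 4 is the zero–nonzero rule of max-SCAD thresholding [7, 3], whose subdifferential at zero is the $\ell_1$ ball of radius $\lambda$. The procedure takes $O(nph\ln^3n)$ operations and involves no choice among local minimizers.

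## 4. Optimality

The next theorem shows that the exponent for version II cannot be raised by any method.

**Theorem 4.** *Let $2<\kappa<4$, $(\kappa-2)/(\kappa-1)<a<1$, $q_n=\lceil n^a\rceil$ and $p\ge q_n$. There are constants $K,\eta>0$ and, for large $n$, classes $\mathcal P_n,\mathcal P_n'$ with the following properties. Every member satisfies (A)–(C) with cutoff $0$, has $Y=\mathrm{sign}(\mathbf b^\top\mathbf X)$ and $\mathcal S_{Y|\mathbf X}=\mathrm{span}(\mathbf b)$, and has $q\le q_n$ and $\|\boldsymbol\beta_0\|\ge1/K$.*

*(a) In $\mathcal P_n$ we have $\beta_{\min}\ge n^{-1/2+\eta}$, but*

$$\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{P\in\mathcal P_n}P(\tilde S\ne S)\ge\tfrac12 .$$

*(b) In $\mathcal P'_n$ we have $S=\{1,\dots,q_n\}$ and $\beta_{\min}\ge q_n^{-1/2}/K$, and the first two slopes are at least $1/K$ in absolute value, but*

$$\liminf_{n\to\infty}\ \inf_{\tilde t}\ \sup_{P\in\mathcal P'_n}P\big(|\tilde t-b_2/b_1|\ge n^{-1/2+\eta}\big)\ge\tfrac12 .$$

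*The infima are over all estimators, including randomized ones.*

The ratio $b_2/b_1$ depends only on the central subspace, so changing the loss or the basis cannot avoid (b). Part (a) holds even for $p=q_n$.

The proof moves one coefficient while leaving the bulk of the distribution unchanged. This violates the linearity condition, and rare leverage points repair the violation. At those points, uncertainty in the other coefficients acts as noise and hides the repair. We then use moment matching under Gaussian noise, a technique from [26].

The signal condition in (5) is also optimal up to logarithms of $n$, by the standard Fano argument [25]. Let $2\le q\le p/2$, $\mathbf X\sim N(\mathbf0,\mathbf I)$ and $Y=\mathbf b^\top\mathbf X+N(0,1)$. Consider the $p-q+1$ unit vectors whose first $q-1$ entries are equal and positive, and which have one further nonzero entry $t\le q^{-1/2}$. They have $\beta_{\min}\asymp t$, and their sample distributions have pairwise Kullback–Leibler divergence $nt^2$. Consistent selection is therefore impossible when $nt^2=o(\ln p)$.

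To summarize, let $q\asymp n^a$ and $\ln p\asymp n^{a'}$ with $a,a'\in(0,1)$. The oracle property is attainable at nearly minimal signal strength if $a<\gamma_*(\kappa)$ and $a+a'<1$. If either inequality is strictly reversed, it is unattainable even for signals of the largest possible order $q^{-1/2}$.

## 5. Discussion

Letting $p$ diverge does not require moments of higher order. Any $\kappa>2$ permits exponentially many predictors, and $\kappa$ limits only how many can be relevant. Four is the smallest moment order that permits nearly linear sparsity.

The results have limits. Our estimator is not the minimizer of the penalized criterion in [3]. The logarithmic factors are not optimized, and no numerical study was carried out. We do not claim that $2/3$ is optimal for the coefficients of version I, including their lengths. Finally, the distributions in Theorem 4 have little mass near the separating hyperplane, so additional assumptions on the predictor density could change the threshold.

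## Appendix A. Appendix

### Appendix A.1. Regularity Conditions

The observations are independent and identically distributed. Their law, $p$ and $q$ may vary with $n$, while $K$, $C$, $\kappa$ and $h$ are fixed.

(A) $E|\mathbf v^\top\mathbf X|^\kappa\le K$ and $\mathrm{Var}(\mathbf v^\top\mathbf X)\ge1/K$ for all unit vectors $\mathbf v$.

(B) $1/K\le P(Y>r_k)\le1-1/K$ for all $k$.

(C) The central subspace exists and equals $\mathrm{span}(\mathbf B)$, and $E(\mathbf X\mid\mathbf B^\top\mathbf X)$ is affine in $\mathbf B^\top\mathbf X$ (the linearity condition).

(D) In versions I and III, the variables $|\mathbf v^\top\mathbf X|^4$ are uniformly integrable over $n$ and unit $\mathbf v$. Nothing is required in version II.

Condition (D) is used only for the Lindeberg condition. Below, $c$ denotes positive constants that do not depend on $n$, $p$, $q$ or $A$, and $n$ is taken sufficiently large.

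### Appendix A.2. Proof of Theorem 1

**Lemma 1.** *Under (A) and (B) the following hold.*

*(i) $\nabla^2\Lambda\preceq c\mathbf I$ everywhere. On each fixed ball about the origin, $\nabla^2\Lambda\succeq c^{-1}\mathbf I$, with $c$ depending on the radius.*

*(ii) Each $\boldsymbol\theta^A$ exists and is unique, and $\|\boldsymbol\theta^A\|\le c$.*

*(iii) For each $\boldsymbol\theta$ there is a symmetric bilinear map $Q$ with $\|Q(\mathbf u,\mathbf u')\|\le c\|\mathbf u\|\|\mathbf u'\|$ and*

$$\|g(\boldsymbol\theta+\mathbf u)-g(\boldsymbol\theta)-\nabla^2\Lambda(\boldsymbol\theta)\mathbf u-Q(\mathbf u,\mathbf u)\|\le c\|\mathbf u\|^{\kappa-1}.$$

*If $\kappa\le3$, then $Q=0$. In version III both $Q$ and the remainder vanish.*

*(iv) For unit $\mathbf v$, $E(\mathbf v^\top m'_{\boldsymbol\theta})^2\le c(1+\|\boldsymbol\theta\|^2)$ and $E\{\mathbf v^\top(m'_{\boldsymbol\theta+\mathbf u}-m'_{\boldsymbol\theta})\}^2\le c\|\mathbf u\|^{\kappa-2}$.*

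*Proof of Lemma 1.* Let $\mathbf X_1^*=(1,0,\mathbf X^\top)^\top$ and $\mathbf X_2^*=(0,1,\mathbf X^\top)^\top$. Then

$$m'_{\boldsymbol\theta}=\sum_{j=1}^2f_j(\boldsymbol\theta^\top\mathbf X_j^*)\mathbf X_j^*,\qquad f_1=\phi',\quad f_2(z)=C\tilde Y\ell'(\tilde Yz).$$

Each $f_j'$ is positive, continuous and free of $\tilde Y$, and $f_j',f_j'',f_j'''$ are bounded.

(i) The upper bound follows from (A). Since $\|E\mathbf X\|\le c$, (A) also gives $\sum_jE(\mathbf u^\top\mathbf X_j^*)^2\ge\|\mathbf u\|^2/c$. By the Hölder and Markov inequalities,

$$E\big[(\mathbf u^\top\mathbf X_j^*)^2\,1\{|\boldsymbol\theta^\top\mathbf X_j^*|>t\}\big]\le c\|\mathbf u\|^2(\|\boldsymbol\theta\|/t)^{\kappa-2}.$$

Take $t$ large and use $\min_{|z|\le t}f_j'(z)>0$.

(ii) Interpolating $L_2$ between $L_1$ and $L_\kappa$ gives $E|\alpha_1+\boldsymbol\beta^\top\mathbf X|\ge\|(\alpha_1,\boldsymbol\beta)\|/c$. Also $\phi(u)\ge|u|-c$ and $\ell(u)\ge(-u)_+/2$. Thus $\Lambda(\boldsymbol\theta)\le\Lambda(\mathbf 0)$ forces $\|(\alpha_1,\boldsymbol\beta)\|\le c$, and then $|\alpha_2|\le c$ by (B). Strict convexity gives uniqueness.

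(iii) For $\kappa\le3$, the first-order Taylor remainder of $f_j$ at increment $t$ is at most $c\min(|t|,t^2)\le c|t|^{\kappa-1}$. For $3<\kappa\le4$, the second-order remainder is at most $c\min(t^2,|t|^3)\le c|t|^{\kappa-1}$. In that case take

$$Q(\mathbf u,\mathbf u')=\tfrac12\sum_jE\big[f_j''(\boldsymbol\theta^\top\mathbf X_j^*)(\mathbf u^\top\mathbf X_j^*)(\mathbf u'^\top\mathbf X_j^*)\mathbf X_j^*\big].$$

Multiply by a unit vector and apply Hölder's inequality. In version III the $f_j$ are affine.

(iv) In every version $|f_j(z+t)-f_j(z)|^2\le c|t|^{\kappa-2}$. Indeed, $f_j$ is bounded and Lipschitz in version II, and it is Lipschitz with $\kappa=4$ otherwise. Hölder's inequality gives the second bound. Comparison with $\boldsymbol\theta=\mathbf 0$ gives the first. □

We take $D$ large enough that $\nabla^2\Lambda\preceq D\mathbf I$ and $\|\boldsymbol\theta^A\|\le D-1$ for all $A$.

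*Proof of Theorem 1.* By (1) and (C), $E(\boldsymbol\beta_0^\top\mathbf X\mid\mathbf B^\top\mathbf X,Y)=t+\tilde{\boldsymbol\beta}^\top\mathbf X$ for some $t\in\mathbb R$ and $\tilde{\boldsymbol\beta}\in\mathrm{span}(\mathbf B)$. By Jensen's inequality, replacing $\boldsymbol\beta_0$ by $\tilde{\boldsymbol\beta}$ and adding $t$ to both intercepts does not increase $\Lambda$. Uniqueness gives $\boldsymbol\beta_0=\tilde{\boldsymbol\beta}$. □

### Appendix A.3. Proof of Theorem 2

Put $\varepsilon^2=(|A|+2)/n_b$ and $\bar\varepsilon=N\varepsilon$. Let $e_n=\bar\varepsilon^{\,\kappa-1}$ in versions I and II, and $e_n=0$ in version III. The assumptions give $\bar\varepsilon^2=O(n^{\gamma-1}/\ln n)$, so

$$\bar\varepsilon\to0,\qquad N\varepsilon^{\kappa-2}\to0,\qquad e_n=o(n^{-1/2}). \tag{A.1}$$

A subscript $A$ on a vector sets its slope coordinates outside $A$ to zero. Let $Q$ be the map of Lemma 1(iii) at $\boldsymbol\theta^A$. Write $\boldsymbol\Delta_t=\boldsymbol\theta_t-\boldsymbol\theta^A$, omitting $(l)$ when a statement holds for all three recursions.

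*Step 1: localization.* By Lemma 1(i), the map $\boldsymbol\theta\mapsto\boldsymbol\theta-D^{-1}g(\boldsymbol\theta)_A$ contracts distances on the range of $\Pi_A$ by a constant factor $\rho<1$. It fixes $\boldsymbol\theta^A$. Batches are independent and projection is nonexpansive, so Lemma 1(iv) gives

$$E\|\boldsymbol\Delta_{t+1}\|^2\le\rho^2E\|\boldsymbol\Delta_t\|^2+c\varepsilon^2.$$

Let $N_1=\lceil N_0/2\rceil$. Since $\rho^{N_1}$ is smaller than every power of $1/n$, we have $E\|\boldsymbol\Delta_t\|^2\le c\varepsilon^2$ for $t\ge N_1$. Hence the event

$$\mathcal E=\{\|\boldsymbol\Delta_t^{(l)}\|\le\bar\varepsilon\ \text{ for all } l \text{ and } N_1\le t\le N+1\}$$

has probability at least $1-c/N$. On $\mathcal E$, these iterates lie strictly inside the ball of radius $D$, so the norm constraint is inactive.

*Step 2: linearization.* Define

$$\boldsymbol\xi_t=(\mathbb P_{I_t}m'_{\boldsymbol\theta^A})_A,\qquad \boldsymbol\chi_t=\{\mathbb P_{I_t}m'_{\boldsymbol\theta_t}-g(\boldsymbol\theta_t)\}_A-\boldsymbol\xi_t.$$

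Both are martingale differences. Let $\mathbf G=\mathbf I-D^{-1}\mathbf H_A$, acting on the intercepts and $A$, so that $\|\mathbf G\|\le\rho$. For a sequence $\mathbf x$, put

$$(\mathcal L\mathbf x)_t=-D^{-1}\sum_{u=N_1}^{t-1}\mathbf G^{t-1-u}(\mathbf x_u)_A,\qquad \boldsymbol\zeta=\mathcal L\boldsymbol\xi.$$

On $\mathcal E$, iterating (3) and using Lemma 1(iii) gives

$$\boldsymbol\Delta_t=\boldsymbol\zeta_t+(\mathcal L\boldsymbol\chi)_t+\{\mathcal LQ(\boldsymbol\Delta,\boldsymbol\Delta)\}_t+O(\rho^{t-N_1}+e_n), \tag{A.2}$$

with the remainder measured in Euclidean norm.

Jensen's inequality gives $E\|\boldsymbol\Delta_u\|^{\kappa-2}\le c\varepsilon^{\kappa-2}$ for $u\ge N_1$. By Lemma 1(iv) and orthogonality of martingale differences, every unit $\mathbf v$ satisfies

$$E(\mathbf v^\top\boldsymbol\zeta_t)^2\le c/n_b,\qquad E\{\mathbf v^\top(\mathcal L\boldsymbol\chi)_t\}^2\le c\varepsilon^{\kappa-2}/n_b. \tag{A.3}$$

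Summing over coordinates yields $E\|\boldsymbol\zeta_t\|^2\le c\varepsilon^2$ and $E\|(\mathcal L\boldsymbol\chi)_t\|^2\le c\varepsilon^\kappa$.

*Step 3: the quadratic term.* Suppose $Q\ne0$, so that $3<\kappa\le4$ and $e_n=\bar\varepsilon^{\,\kappa-1}$. By (A.2) and the Cauchy–Schwarz inequality,

$$E\,1_{\mathcal E}\|Q(\boldsymbol\Delta_t,\boldsymbol\Delta_t)-Q(\boldsymbol\zeta_t,\boldsymbol\zeta_t)\|\le c\varepsilon(\rho^{t-N_1}+\varepsilon^{\kappa/2}+\bar\varepsilon^2)\le c(\rho^{t-N_1}+e_n).$$

The last step uses $1+\kappa/2\ge\kappa-1$ and $3\ge\kappa-1$.

Put $F'=F'(\boldsymbol\theta^A)$, which has bounded norm. Let $Q_F=0$ for the identity and $Q_F=-Q$ for $\Phi$. Whether or not $Q=0$, we obtain for $t>N_0$

$$F(\boldsymbol\theta_t)-F(\boldsymbol\theta^A)=F'\big[\boldsymbol\zeta_t+(\mathcal L\boldsymbol\chi)_t+\{\mathcal LQ(\boldsymbol\zeta,\boldsymbol\zeta)\}_t\big]+Q_F(\boldsymbol\zeta_t,\boldsymbol\zeta_t)+\mathbf R_t,$$

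where $E\,1_{\mathcal E}\|\mathbf R_t\|\le c(N\rho^{N_0-N_1}+e_n)=o(n^{-1/2})$.

We have $\boldsymbol\zeta^{(0)}=(\boldsymbol\zeta^{(1)}+\boldsymbol\zeta^{(2)})/2$. The weights $2,-\frac12,-\frac12$ in (4) therefore turn the terms $\boldsymbol\zeta_t^{(l)}$ into $\boldsymbol\zeta_t^{(0)}$, and the terms $Q(\boldsymbol\zeta_t^{(l)},\boldsymbol\zeta_t^{(l)})$ into $Q(\boldsymbol\zeta_t^{(1)},\boldsymbol\zeta_t^{(2)})$. These two arguments are independent. Conditioning on the second and using (A.3) gives

$$E\{\mathbf v^\top Q(\boldsymbol\zeta_t^{(1)},\boldsymbol\zeta_t^{(2)})\}^2\le c\varepsilon^2/n_b\le c\varepsilon^{\kappa-2}/n_b.$$

By (A.1), $\varepsilon^{\kappa-2}/n_b=o(1/n')$. Minkowski's inequality now shows that the terms involving $\boldsymbol\chi$, $Q$ and $Q_F$ contribute to (4) a vector whose second moment is $o(1/n')$, uniformly over directions.

*Step 4: averaging.* Summing the recursion for $\boldsymbol\zeta^{(0)}$ gives

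$$\sum_{t=N_0+1}^N\boldsymbol\zeta^{(0)}_t=-\mathbf H_A^{-1}\sum_{t=N_0+1}^N\boldsymbol\xi^{(0)}_t-D\mathbf H_A^{-1}\big(\boldsymbol\zeta^{(0)}_{N+1}-\boldsymbol\zeta^{(0)}_{N_0+1}\big).$$

After division by $N-N_0$, the last term has directional second moment $O\{1/(n'N)\}$. The first sum uses a fraction $1-o(1)$ of the observations. Replacing its average by the full-sample mean thus adds an error of directional second moment $o(1/n')$. This proves the expansion.

For the norm bound, sum the directional second moments over the $|A|+2$ coordinates. The terms $\mathbf R_t$ were already bounded in norm. □

### Appendix A.4. Proof of Theorem 3

Let $\omega=c_1\{\ln n\,\ln(pn)/n\}^{1/2}$ for a large constant $c_1$. By (5) and Lemma 1(ii), $\omega=o(\lambda)$ and $\lambda\le c$. In particular, the block sizes tend to infinity.

**Lemma 2.** *With probability tending to one, in every round, $\max_{j,k}|\hat\Phi_{jk}-\Phi_k(\boldsymbol\theta_k^A)_j|\le2\omega$, where $A$ is the current set.*

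*Proof of Lemma 2.* If each of $J$ independent variables misses an interval with probability at most $\pi$, their median misses it with probability at most $(4\pi)^{J/2}$.

Fix a round and a cutoff, and condition on the earlier portions. Then $A$ is nonrandom and $|A|\le sR=O(n^\gamma/\ln^9n)$.

Given the iterates of one group, the quantities computed from the blocks are independent with mean $\mathcal J\Phi$. The absolute weights in (4) sum to $3$. By Lemma 1(iv), each coordinate therefore has variance at most $c\ln n\,\ln(pn)/n$. For large $c_1$, it deviates from its mean by more than $\omega$ with probability at most $1/(4e)$. Its median over blocks does so with probability at most $(pn)^{-4}$. This permits a union bound over predictors, groups, cutoffs and rounds.

It remains to control the median of the $J$ independent copies of $\mathcal J\Phi$. Let

$$\pi_j=P\{|(\mathcal J\Phi)_j-\Phi(\boldsymbol\theta^A)_j|>\omega\}.$$

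Each group has size $n'\asymp n/\ln^2n$. Theorem 2 holds along all sequences of sets and directions, and hence uniformly over them. Its leading term has variance at most $c/n'$, so $\max_j\pi_j\le1/(4e)$ for large $c_1$.

Moreover, $\Phi$ is Lipschitz and the iterates are bounded, so $\|\mathcal J\Phi-\Phi(\boldsymbol\theta^A)\|\le c$. Hence $\sum_j\pi_j\le c/\omega^2\le cn$, however large $p$ is. The probability that some coordinate of the median errs by more than $\omega$ is at most

$$\sum_j(4\pi_j)^{J/2}\le4e^{1-J/2}\sum_j\pi_j\le cn^{-3}.$$

Sum over rounds and cutoffs. Medians are 1-Lipschitz in the maximum norm, so the two errors add to at most $2\omega$. □

*Proof of (a).* Work on the event of Lemma 2. Put

$$\mathcal G(A)=\sum_k\{\Lambda_k(\boldsymbol\theta_k^A)-\Lambda_k(\boldsymbol\theta_{0,k})\},\qquad w_j=\max_k|g_k(\boldsymbol\theta_k^A)_j|.$$

Suppose $M=S\setminus A$ is nonempty. Lemma 1(i) and (ii) give

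$$c\,\mathcal G(A)\ge\sum_k\|\boldsymbol\theta_k^A-\boldsymbol\theta_{0,k}\|^2\ge|M|\beta_{\min}^2. \tag{A.4}$$

The score $g_k(\boldsymbol\theta_k^A)$ vanishes on the intercepts and $A$. Convexity and (A.4) therefore yield

$$\mathcal G(A)\le\sum_kg_k(\boldsymbol\theta_k^A)^\top(\boldsymbol\theta_k^A-\boldsymbol\theta_{0,k})\le c\|\mathbf w_M\|\,\mathcal G(A)^{1/2}.$$

Thus $\|\mathbf w_M\|^2\ge\mathcal G(A)/c$, and in particular $\|\mathbf w_M\|\ge\sqrt{|M|}\,\beta_{\min}/c$.

Let $M'$ consist of the $|M|$ highest-ranked indices outside $A$. They are all added in Step 3, since $|M|\le s$. Because $\omega=o(\beta_{\min})$,

$$\|\mathbf w_{M'}\|\ge\|\mathbf w_M\|-4\omega\sqrt{|M|}\ge\tfrac12\|\mathbf w_M\|.$$

By the upper Hessian bound, a gradient step in the coordinates $M'$ lowers $\sum_k\Lambda_k$ by at least $\|\mathbf w_{M'}\|^2/c$. The enlarged set $A'$ therefore satisfies $\mathcal G(A')\le(1-1/c)\mathcal G(A)$, with $c$ independent of $D$.

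Now $\mathcal G(\emptyset)\le c$ and $\beta_{\min}^2\ge1/n$. For large $D$, (A.4) forces $S\subseteq A$ after $R$ rounds. In the last round, then, $\Phi_k(\boldsymbol\theta_k^A)=\boldsymbol\theta_{0,k}$. The sum in Step 4 is at most $2h\omega<\lambda$ for $j\notin S$, and at least $\beta_{\min}-2\omega>\lambda$ for $j\in S$.

*Proof of (b).* On $\{\hat S=S\}$ the estimator coincides with $\hat{\boldsymbol\theta}_k^S$, so reusing the data causes no difficulty. Theorem 2 with $A=S$ and $n'=n$ gives the expansion.

In version II, $E|\mathbf v^\top\boldsymbol\psi_k|^\kappa\le c$. In the other versions, $(\mathbf v^\top\boldsymbol\psi_k)^2$ is bounded by a constant plus a fixed number of fourth powers of linear forms in $\mathbf X$ of bounded norm. It is then uniformly integrable by (D). In both cases Lindeberg's theorem applies.

*Proof of (c).* Theorem 2 and (a) give $\|\hat{\mathbf B}-\mathbf B_0\|_F=O_p(\sqrt{q/n})$. Let $\Psi$ invert the $d$ largest eigenvalues of a symmetric $h\times h$ matrix and set the others to zero. By Theorem 1, $\mathbf B_0$ has rank $d$, and the spectral gap makes $\Psi$ Lipschitz near $\mathbf B_0^\top\mathbf B_0$. Therefore

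$$\hat{\mathbf P}=\hat{\mathbf B}\,\Psi(\hat{\mathbf B}^\top\hat{\mathbf B})\hat{\mathbf B}^\top,\qquad \Psi(\hat{\mathbf B}^\top\hat{\mathbf B})\hat{\mathbf B}^\top=\mathbf B_0^++O_p(\sqrt{q/n}).$$

Both claims follow, because $\mathbf u^\top\mathbf B_0=\mathbf 0$ and, by (b), $\mathbf u^\top\hat{\mathbf B}=O_p(n^{-1/2})$. □

### Appendix A.5. Proof of Theorem 4

Independent standard normal predictors can be appended without affecting the argument, so take $p=q_n$. Let $m=q_n-2$ and $a_0=a-(\kappa-2)/(\kappa-1)>0$. For a small $\eta>0$, set

$$\delta=n^{-1/2+2\eta},\quad T=n^{5\eta/(4-\kappa)},\quad M=\delta^{-1/(\kappa-1)},\quad \tau=\frac1{\ln n},\quad \sigma^2=\frac{\tau^2M^2m}{72n}.$$

Then $\sigma^2\asymp n^{a_0-4\eta/(\kappa-1)}/\ln^2n$. As $\eta\to0$, the exponent of $n\delta/M$ tends to $(\kappa-2)/\{2(\kappa-1)\}<a$. We can thus fix $\eta$ so that

$$\frac T\sigma\le n^{-a_0/4},\quad \frac{n\delta^2}{\sigma^2}\to0,\quad \delta T^{\kappa-2}\to0,\quad \frac{n\delta}{M}=o(m),\quad \delta\le m^{-1/2}. \tag{A.5}$$

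We also have $n\delta^2T^{\kappa-4}=n^{-\eta}$, $T\le\sigma\le M$ and $\delta M\le1$.

**Lemma 3.** *For $\vartheta\in\{0,\delta\}$ there is a law $Q_\vartheta$ of a triple $(H,V,Z)$, with $H\in\{0,1,2\}$, such that:*

*(i) $E(Z\mid V)=0$, $V\ge1$, $|Z|\ge1$ and $E(V^\kappa+|Z|^\kappa)\le c$;*

*(ii) $H$ has the same law under both, and $P(H=2)\le c\delta/M=cM^{-\kappa}$;*

*(iii) for an independent standard normal $G'$, the two laws of $n$ independent copies of*

$$O=\big(H,\ Z,\ V-\vartheta Z+\sigma G'1\{H=2\}\big)$$

*have total variation distance tending to zero.*

*Proof of Lemma 3.* Let $f(x)=2\sin^2(\pi x)1\{2\le x\le3\}$, a density with Lipschitz square root. Fix an integer $k\ge8/a_0$. For a polynomial $w$ of degree at most $k$, define signed measures

$$\nu_0(dv)=\tfrac12\{f(v-\delta)-f(v+\delta)\}\,dv,\qquad \nu_1(dv)=T^{-\kappa}w(v/T)f(v/T)\,dv.$$

The moments $\mu_l=\int v^l\,d\nu_0$ satisfy $\mu_0=0$ and $|\mu_l|\le c\delta$ for $l\le k$. Choose $w$ to solve

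$$\int x^lw(x)f(x)\,dx=-T^{\kappa-1-l}\mu_l,\qquad l=0,\dots,k.$$

This linear system has a fixed nonsingular Gram matrix. Since $\mu_0=0$, its solution satisfies $\sup_{[2,3]}|w|\le c\delta T^{\kappa-2}\to0$.

The measure $\nu=\nu_0+\nu_1$ has vanishing moments of orders $0,\dots,k$ and is supported in $[1,3T]$. Its total variation norm satisfies $0<\|\nu\|\le c\delta$. Its normalized positive and negative parts $\bar\nu_\pm=2\nu_\pm/\|\nu\|$ are probability measures with the same first $k$ moments.

Give $H=0,1,2$ probabilities proportional to $1$, $T^{-\kappa}$ and $\|\nu\|/M$. Let $|Z|$ equal $1$, $T$ and $M$, respectively.

Under $Q_0$, the sign of $Z$ is uniform and independent of $(H,V)$. In the three cases, $V\sim f$, $V/T\sim f$ and $V\sim\bar\nu_+$.

Under $Q_\delta$, the conditional laws are as follows.

- Given $H=0$, the pair $(V-\delta Z,Z)$ has the law that $(V,Z)$ has under $Q_0$.
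- Given $H=1$, $V/T\sim f$ and $P(Z=T\mid V)=\{1+w(V/T)\}/2$.
- Given $H=2$, the sign of $Z$ is uniform, with $V\sim\bar\nu_-$ if $Z=M$ and $V\sim\bar\nu_+$ if $Z=-M$.

Up to a common normalization, these cases contribute $\nu_0$, $\nu_1$ and $-\nu$ to the signed measure $E[Z;V\in dv]$. The sum is zero, so $E(Z\mid V)=0$. The rest of (i) and (ii) follows from $T\le M$ and $\delta M^{\kappa-1}=1$.

For (iii), let $\tilde Q_\delta$ be $Q_\delta$ with $\bar\nu_-$ replaced by $\bar\nu_+$. Expand a translate of the $N(0,\sigma^2)$ density to order $k$ in the translation $v$. The remainder has $L_1$ norm at most $c(|v|/\sigma)^{k+1}$. The matched moments cancel the polynomial terms, so this replacement changes the law of $O$ by at most $c(T/\sigma)^{k+1}\le cn^{-2}$ in total variation.

Next compare the laws of $O$ under $\tilde Q_\delta$ and $Q_0$.

- Given $H=0$, they agree.
- Given $H=1$, divide the last coordinate by $T$. The two densities at $Z=\pm T$ are $\frac12f(x\pm\delta)\{1\pm w(x\pm\delta)\}$ and $\frac12f(x)$. Their squared Hellinger distance is at most $c\delta^2T^{2\kappa-4}$.
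- Given $H=2$, they are Gaussian mixtures differing by shifts $\pm\delta M$. Their squared Hellinger distance is at most $c(\delta M/\sigma)^2$.

The squared Hellinger distance between the $n$-fold products is therefore at most

$$cn\delta^2T^{\kappa-4}+c\,(n\delta^2/\sigma^2)\,\delta M\to0.$$

The triangle inequality proves (iii). □

*Proof of Theorem 4.*

*Step 1: the distributions.* Draw $(H,V,Z)$ from $Q_\vartheta$. Given this triple, let $\mathbf W\sim N(\mathbf0,\mathbf I_m)$ if $H\ne2$, and $\mathbf W\sim N(\mathbf0,M^2\mathbf I_m)$ if $H=2$. Let $G$ be standard normal and $\varsigma$ a uniform sign, independent of each other and of everything else. For $\boldsymbol\xi\in\mathbb R^m$, define

$$\mathbf X=\varsigma\,\big(V-\vartheta Z+\tau G-\boldsymbol\xi^\top\mathbf W,\ Z,\ \mathbf W^\top\big)^\top,\qquad \mathbf b=(1,\vartheta,\boldsymbol\xi^\top)^\top,$$

$$U=\mathbf b^\top\mathbf X=\varsigma(V+\tau G),\qquad Y=\mathrm{sign}(U).$$

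Let $\mathcal P_n$ consist of these laws for $\vartheta\in\{0,\delta\}$ and $\boldsymbol\xi\in\Xi=[\frac12m^{-1/2},2m^{-1/2}]^m$.

*Step 2: the regularity conditions.* By Lemma 3, the vector $(U,\varsigma Z,\varsigma\mathbf W)$ is centered. Its covariance is diagonal with entries at least one, and its unit linear forms have bounded $\kappa$th moments. The linear map taking it to $\mathbf X$ and the inverse map both have bounded norm. This proves (A), and symmetry gives (B). Since $E(Z\mid V)=0$ and $E(\mathbf W\mid V)=\mathbf0$, we have $E(\mathbf X\mid U)=\mathbf e_1U$, which is the linearity condition.

To identify the central subspace, take any subspace satisfying (1). Then $Y$ is almost surely a function of the projection of $\mathbf X$ onto it. If it does not contain $\mathbf b$, some $\mathbf v$ orthogonal to it has $\mathbf b^\top\mathbf v\ne0$. Rescale so that $v_2\in\{0,2\}$. On each hyperplane $\{x_2=\pm1\}$, the law of $\mathbf X$ has a positive density. Hence $\mathrm{sign}(\mathbf b^\top\mathbf x)=\mathrm{sign}\{\mathbf b^\top(\mathbf x+\mathbf v)\}$ for almost every $\mathbf x$ in $\{x_2=-1\}$, which is false. Thus $\mathcal S_{Y|\mathbf X}=\mathrm{span}(\mathbf b)$ and (C) holds.

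At any parameter with $\boldsymbol\beta=\mathbf0$, the slope part of $g$ is $-\frac C2E(Y\mathbf X)=-\frac C2E|U|\,\mathbf e_1$, and $E|U|\ge1$. Since $g$ is Lipschitz and vanishes at $\boldsymbol\theta_0$, we get $\|\boldsymbol\beta_0\|\ge1/c$. By Theorem 1, $\boldsymbol\beta_0=t\mathbf b$ with $|t|\ge1/c$. Consequently $\beta_{\min}\ge\delta/c\ge n^{-1/2+\eta}$.

*Step 3: the unknown coefficients hide the leverage points.* Put the prior $N(\boldsymbol\xi_0,\tau^2\mathbf I_m/n)$ on $\boldsymbol\xi$, where $\boldsymbol\xi_0=m^{-1/2}\mathbf1$. It gives $\Xi$ probability at least $1-2m\exp\{-n/(8m\tau^2)\}\to1$. Also, $Y_i=\varsigma_i$ for all $i$ except with probability at most $n\exp\{-1/(2\tau^2)\}\to0$. It is therefore enough to compare the two mixture laws of $(\varsigma_i,\mathbf X_i)_{i\le n}$.

Let $\mathbb W$ have rows $\mathbf W_i^\top$. Given all $(H_i,V_i,Z_i,\mathbf W_i,\varsigma_i)$, the vector $(\varsigma_iX_{i1})_{i\le n}$ is normal with mean and covariance

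$$(V_i-\vartheta Z_i-\boldsymbol\xi_0^\top\mathbf W_i)_{i\le n},\qquad \boldsymbol\Gamma=\tau^2(\mathbf I_n+\mathbb W\mathbb W^\top/n).$$

Split $\mathbb W$ into the rows $\mathbb W_2$ with $H_i=2$ and the remaining rows $\mathbb W_1$. By (A.5), $\mathbb W_2$ has $o_p(m)$ rows.

We use the following bound [27, Theorem II.13]. For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard normal matrix lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, with probability at least $1-2e^{-t^2/2}$. So, with probability tending to one,

$$\|\mathbb W_1\|\le3\sqrt n,\qquad \mathbb W_2\mathbb W_2^\top\succeq\tfrac14M^2m\,\mathbf I.$$

This event depends only on $(H_i,\mathbf W_i)_{i\le n}$, whose law does not depend on $\vartheta$. On it, for any $\mathbf u=(\mathbf u_1,\mathbf u_2)$ split in the same way,

$$\tfrac14M^2m\|\mathbf u_2\|^2\le2\|\mathbb W^\top\mathbf u\|^2+2\|\mathbb W_1^\top\mathbf u_1\|^2\le18n\,\tau^{-2}\,\mathbf u^\top\boldsymbol\Gamma\mathbf u.$$

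That is, $\boldsymbol\Gamma\succeq\sigma^2\mathbf D_2$, where $\mathbf D_2=\mathrm{diag}(1\{H_i=2\})$.

The data can now be generated from $O_1,\dots,O_n$ without knowing $\vartheta$. First draw the $\varsigma_i$ and $\mathbf W_i$. Then subtract $\boldsymbol\xi_0^\top\mathbf W_i$ from the last coordinate of $O_i$ and add a $N(\mathbf0,\boldsymbol\Gamma-\sigma^2\mathbf D_2)$ vector. On the event above, this produces $(\varsigma_iX_{i1})_{i\le n}$ with the correct conditional law.

By Lemma 3(iii), the two mixture laws of the sample have total variation distance $o(1)$. The same holds after the prior is conditioned on $\Xi$.

*Step 4: conclusion.* Every test of $\vartheta=0$ against $\vartheta=\delta$ has maximal error probability at least $\frac12-o(1)$ over $\mathcal P_n$. Since $2\in S$ exactly when $\vartheta=\delta$, this proves (a).

For (b), obtain $\mathcal P'_n$ by replacing $X_1$ with $X_1-X_2$. This fixed invertible map preserves the testing problem and, after enlarging $K$, the regularity conditions. The index vector becomes $(1,1+\vartheta,\boldsymbol\xi^\top)^\top$. Its first two entries are at least one, and the others are at least $\frac12m^{-1/2}$. The argument of Step 2 gives the stated bounds on $\boldsymbol\beta_0$.

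Now $b_2/b_1\in\{1,1+\delta\}$ and $n^{-1/2+\eta}<\delta/2$. An estimate with error below $n^{-1/2+\eta}$ identifies $\vartheta$, so the testing bound proves (b). □
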